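# Support Vector Machines Are Optimal Learners of Redundant Text Concepts on Every Set of Documents

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper proves that Support Vector Machines (SVMs) are essentially optimal among all learning algorithms for redundant text-classification tasks. A task is $r$-redundant if some linear rule classifies all documents correctly, even after their word counts are changed by less than $r$ in total. For every set $X$ of possible documents, the paper constructs one representation without using labels. Its three stages resemble latent semantic indexing, term-frequency capping, and term weighting. On every $(1+\varepsilon)r$-redundant task over $X$, a vote of three ordinary SVMs then has expected error within a factor $O(\varepsilon^{-4})$ of the best that any learner can guarantee for $r$-redundant tasks over $X$. A single SVM loses one further logarithm. The factor does not depend on the vocabulary, the document length, or the distribution of words. The proof rests on a new decomposition theorem for arbitrary subsets of $\ell_1$.

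## 1. INTRODUCTION

An upper bound on the error shows that a learning method is adequate for a task. To show that it is the right method, one has to compare it with all other methods.

Joachims [15] took the first of these steps for SVMs and text. He modeled classification tasks as TCat-concepts, in which each document contains prescribed numbers of words from a few word sets. For these he derived a margin, and from the margin an error bound. He left open how to relax the prescribed counts and how to obtain lower bounds. Later work has made margin bounds tight in the worst case over all data in a Euclidean ball [11, 12]. But documents form a small and irregular part of such a ball. A learner designed for exactly the documents that occur could conceivably be far better than any SVM. For general concept classes this does happen, whatever kernel is used [6, 17].

This paper shows that one property of text identified in [15], its redundancy, rules this out. The central result holds separately for each set of documents. After a suitable preprocessing, SVMs attain the minimax error for redundant tasks on that set up to a constant factor, at the price of an arbitrarily small fixed percentage of redundancy. No word sets, frequency laws, or independence assumptions are needed. The preprocessing is the same for all categories and can be computed from an unlabeled corpus.

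Sections 2 and 3 fix the learner and the model. Section 4 constructs the representation and proves the main result, Theorem 3. Section 5 replaces knowledge of the document set by unlabeled data, and Section 6 examines which ingredients matter. Limitations and earlier work are discussed in Sections 7 and 8.

## 2. SUPPORT VECTOR MACHINES

Let $\phi$ map documents to feature vectors, and let $(x_1,y_1),\dots,(x_n,y_n)$ be independent training examples with $y_i\in\{-1,+1\}$. Only the unbiased hard-margin SVM is needed.

**Optimization Problem 1 (SVM).**

$$\text{minimize } \tfrac12\, v\cdot v\qquad\text{subject to } y_i\,[v\cdot\phi(x_i)]\ge 1\ \text{ for all } i.$$

The resulting rule is $h_{SVM}(x)=\operatorname{sign}(v\cdot\phi(x))$, with $\operatorname{sign}(0)=+1$. For $n\ge3$, the rule $h_{vote}$ is the majority vote of three SVMs trained on disjoint sets of $\lfloor n/3\rfloor$ examples. The expected error rate after $n$ examples is written $\mathcal E(Err^n(h))$.

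Throughout, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes an absolute constant that may change from line to line. Fractions $0/0$ are read as $0$. Two counting results are used.

**Fact 1 [26].** If a family of vectors in $\{\pm1\}^m$ shatters no set of more than $k$ coordinates, it has at most $\sum_{i\le k}\binom mi$ members. For $1\le k\le m$ this is at most $(em/k)^k$. In particular, the bound applies to the sign patterns of an affine subspace of dimension at most $k$.

**Fact 2 [14].** Let $F$ be a set of vectors of length $m$, in which each coordinate takes at most $q$ values. Say that $F$ *pair-shatters* a set $L$ of coordinates if its projection to $L$ contains a product of two-element sets. If no set of more than $k$ coordinates is pair-shattered, then $|F|\le\sum_{i\le k}\binom mi\binom q2^i$.

## 3. REDUNDANT TEXT-CLASSIFICATION TASKS

A document is a vector $x\in\mathbb R^N$, typically its vector of word counts. A *language* is any finite set $X\subset\mathbb R^N$, for example all bags of words of newswire articles up to some length. A *task* over $X$ is a probability distribution on $X\times\{\pm1\}$.

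A document usually carries many cues to its class, so that changing a few words does not change the class. The following definition keeps only this property and the linearity of the rule.

**Definition 1 (Redundancy).** *A task is $r$-redundant, for $r>0$, if there is a $w\in[-1,1]^N$ such that $y\,[w\cdot x]\ge r$ with probability one.*

Equivalently, some linear rule stays correct when $x$ is replaced by any $x+\Delta$ with $\|\Delta\|_1<r$. In particular, it survives the insertion or deletion of fewer than $r$ words. All $N$ words may be relevant, and documents of one class need not share any word. A threshold can be included by appending a constant coordinate to all documents.

**Definition 2 (Capacity of a Language).** *A set of documents is $r$-shattered if for each labeling of it there is a $w\in[-1,1]^N$ with $y\,[w\cdot x]\ge r$ on the whole set. The size of the largest $r$-shattered subset of $X$ is $d_r(X)$.*

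This is the fat-shattering dimension of the bounded weight vectors on $X$. The benchmark for the SVM is the minimax error

$$Opt^n(X,r)=\inf_{\text{learners } h}\ \ \sup_{r\text{-redundant tasks over }X}\mathcal E(Err^n(h)).$$

The learners in the infimum may know $X$ and $r$, use unlimited computation, and output arbitrary rules.

## 4. AN OPTIMAL REPRESENTATION FOR EVERY LANGUAGE

The argument has three steps. The first bounds the error of an SVM when a few features are arbitrarily large and the others have bounded length. The second, which is the core of the paper, shows that every language can be brought into this form with parameters controlled by its capacity. The third combines the two and compares the result with the minimax error.

### 4.1 Step 1: Bounding the Expected Error with Unbounded Features

The following theorem combines known techniques. It uses the splitting of features from [25], perceptron covers [28], and the analysis of three voters from [1].

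**Theorem 1 (Margin Bound with $k$ Unbounded Features).** *Let $\phi=(\phi',\phi'')$, where $\phi'(x)\in\mathbb R^k$ is arbitrary and $\|\phi''(x)\|\le R$ with $R>0$. Suppose that some $v^*$ with $\|v^*\|\le W$ has $y\,[v^*\cdot\phi(x)]\ge1$ with probability one. Then for every $D\ge1+k+R^2W^2$,*

$$\mathcal E(Err^n(h_{SVM}))\le C\,\frac Dn\ln\Big(e+\frac nD\Big),\qquad \mathcal E(Err^n(h_{vote}))\le C\,\frac Dn .$$

*The second bound also holds if $\phi$ is defined on only part of $X$, each SVM discards its examples outside this part, and errors are counted only inside it.*

**Proof.** Fix $2m$ labeled points and a vector $v=(v',v'')$ with $\|v\|\le W$. Start with $v_0=0$. While some point has $|(v''-v_0)\cdot\phi''(x_i)|\ge\frac12$, add $\pm\phi''(x_i)/(2R^2)$ to $v_0$, with the sign of this inner product. Each update lowers $\|v''-v_0\|^2$ by at least $1/(4R^2)$. So there are at most $T=\lfloor4R^2W^2\rfloor$ updates, and at most $\binom{4m+T}{T}$ final vectors $v_0$ are possible.

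The set
$$\{i:\ y_i\,[v'\cdot\phi'(x_i)+v_0\cdot\phi''(x_i)]<\tfrac12\}$$
contains every point that $v$ misclassifies and no point with $y_i[v\cdot\phi(x_i)]\ge1$. By Fact 1, the number of such sets over all $v$ is at most
$$\Lambda=\binom{4m+T}{T}\binom{2m+k}{k},\qquad\text{where }\ \ln\Lambda\le CD\ln(e+m/D).$$

Call $v$ *feasible* for a sample if $\|v\|\le W$ and $v$ satisfies the constraints of Optimization Problem 1. Now apply the double-sample argument [7]. If a feasible $v$ has error above $\theta\ge8/m$, then with probability at least $1/2$ it errs on at least $\theta m/2$ of $m$ fresh points. In that case one of the above sets has at least $\theta m/2$ elements and avoids the first sample. Under random swaps between the two samples, a fixed set does so with probability at most $2^{-\theta m/2}$. Hence some feasible $v$ has error above $\theta$ with probability at most $2\Lambda2^{-\theta m/2}$. Integration gives, for $m$ examples from any distribution,

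$$\mathcal E\Big(\sup_{v\text{ feasible}}Err(v)\Big)\le C\,\frac Dm\ln\Big(e+\frac mD\Big).\tag{1}$$

The SVM solution is feasible, which proves the first bound. Since errors are at most 1, the left side of (1) is also at most $C(D/(m+1))^{2/3}$ for every $m\ge0$.

For the vote, let $m=\lfloor n/3\rfloor$. Let $\pi(x,y)$ be the probability that an SVM trained on $m$ examples errs on $(x,y)$, and put $\pi=0$ where $\phi$ is undefined. Fix $\theta>0$ and suppose that the region $\{\pi>\theta\}$ has probability $q>0$. The number $\nu$ of training examples in this region is binomial, so $\mathcal E(1/(\nu+1))\le1/(mq)$. Given their positions in the sample, these examples are independent draws from the conditional distribution on the region, and the SVM solution is feasible for them. Its expected conditional error exceeds $\theta$. By Jensen's inequality,
$$\theta\le C\,\mathcal E\Big(\Big(\frac D{\nu+1}\Big)^{2/3}\Big)\le C\Big(\frac D{mq}\Big)^{2/3}.$$
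Thus $\Pr(\pi>\theta)\le C\theta^{-3/2}D/m$. The vote errs only if two of the three independent SVMs do. Its expected error is therefore at most
$$3\,\mathcal E(\pi^2)=6\int_0^1\theta\,\Pr(\pi>\theta)\,d\theta\le CD/n.\qquad\square$$

### 4.2 Step 2: Landmarks and Caps for an Arbitrary Language

Scale the documents so that $r=1$, and assume $d=d_1(X)\ge1$. The construction first selects a few *landmark* documents. It then assigns each word a *cap* on its frequency in what the landmarks leave unexplained.

**Selecting the landmarks.** For $S=\{x_1,\dots,x_k\}\subseteq X$, let $A$ be the $k\times N$ matrix with rows $x_i$, and let $c_j$ be its $j$-th column. A vector $\tau\in[0,\infty)^N$ is *admissible* for $S$ if $\tau_j>0$ whenever $c_j\ne0$. Define

$$K_S(\tau)=\sum_j\frac{c_jc_j^T}{\tau_j},\qquad G_S(\tau)=\ln\det(I+K_S(\tau)),\qquad \Phi(S)=\min_{\tau\text{ admissible}}\Big[\sum_j\tau_j+G_S(\tau)\Big],$$

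with $G_\emptyset=0$. By the Cauchy–Binet formula, the determinant is a polynomial in the $1/\tau_j$ with non-negative coefficients. So $G_S$ is convex in the variables $\ln\tau_j$. Its partial derivatives in these variables are $-p_j$, where
$$p_j=c_j^T(I+K_S(\tau))^{-1}c_j/\tau_j .$$
For admissible $\tau$ and $\tau'$, convexity gives

$$G_S(\tau')\ge G_S(\tau)-\sum_{j:\,p_j>0}p_j\ln(\tau'_j/\tau_j).\tag{2}$$

The minimum defining $\Phi(S)$ is attained at a unique point. Indeed, zero columns receive $\tau_j=0$. In the remaining variables $\ln\tau_j$, the objective is strictly convex and tends to infinity in every direction, because $G_S(\tau)\ge\ln(1+\|c_j\|^2/\tau_j)$.

From now on $\tau$ is this minimizer, $K=K_S(\tau)$, and $M=(I+K)^{-1}$. Stationarity means $p_j=\tau_j$, so

$$c_j^TMc_j=\tau_j^2\qquad\text{and}\qquad\sum_j\tau_j=\operatorname{tr}(MK)\le k.\tag{3}$$

Call $S$ *balanced* if adding any one document of $X$ raises $\Phi$ by at most 10, and removing any one document lowers $\Phi$ by at least 9. A balanced set is found by starting from $\emptyset$ and repeatedly making an addition or removal that violates this condition. Each move raises $\Phi(S)-9.5|S|$ by more than $1/2$, so the search ends.

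The first lemma shows that a balanced set explains all documents, and that each of its members is needed. Let $B=700$.

**Lemma 1 (Properties of Balanced Sets).** *Let $S$ be balanced.*

*(a) Every $x\in X$ can be written as*
$$x=A^Ta(x)+g(x)+b(x)\quad\text{with}\quad\sum_j\frac{g_j(x)^2}{\tau_j}\le B^2,\quad\|b(x)\|_1\le B,\tag{4}$$
*where $g_j(x)=0$ whenever $\tau_j=0$.*

*(b) $M_{ii}\le e^{-8}$ for all $i$.*

**Proof.** (a) For $x\in S$ take $g=b=0$. Otherwise let $\tau'$ be the minimizer for $S'=S\cup\{x\}$. The matrix $I+K_{S'}(\tau')$ is the Gram matrix of the vectors $(e_i,(x_{ij}/\sqrt{\tau'_j})_j)$ for $i\le k+1$, where $x_{k+1}=x$. Appending a vector multiplies a Gram determinant by its squared distance from the span of the others. Hence $G_{S'}(\tau')=G_S(\tau')+\ln(1+q)$, where
$$q=\min_{a}\Big[\|a\|^2+\sum_j\frac{(x-A^Ta)_j^2}{\tau'_j}\Big].$$
Together with (2) and $p_j=\tau_j$, this yields
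$$10\ge\Phi(S')-\Phi(S)\ge\ln(1+q)+\sum_j\Big[\tau'_j-\tau_j-\tau_j\ln\frac{\tau'_j}{\tau_j}\Big].$$
A bracket with $\tau_j=0$ is read as $\tau'_j$. All brackets are non-negative. On $J=\{j:\tau'_j>6\tau_j\}$ they are at least $\tau'_j/2$, since $1-u+u\ln u\ge\frac12$ for $0\le u\le\frac16$. Therefore $q\le e^{10}$ and $\sum_{j\in J}\tau'_j\le20$.

Let $a(x)$ be the minimizer defining $q$. Let $b(x)$ be the part of $x-A^Ta(x)$ on $J$, and let $g(x)$ be the rest. If $j\notin J$ and $\tau_j=0$, then $\tau'_j=0$, so word $j$ is absent from $S'$ and $g_j=0$. Finally, $\sum_jg_j^2/\tau_j\le6e^{10}\le B^2$, and Cauchy–Schwarz gives $\|b\|_1\le\sqrt{20e^{10}}\le B$.

(b) Let $S^-=S\setminus\{x_i\}$. By Cramer's rule, $G_{S^-}(\tau)=G_S(\tau)+\ln M_{ii}$. The inverse of $I+K_{S^-}(\tau)$, padded with a zero row and column, is $M-Me_ie_i^TM/M_{ii}$. So the coefficients $p_j^-$ in (2) for $S^-$ at $\tau$ satisfy $0\le p_j^-\le\tau_j$ and
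$$\sum_j(\tau_j-p_j^-)=\frac{(MKM)_{ii}}{M_{ii}}=\frac{(M-M^2)_{ii}}{M_{ii}}\le1 .$$
For $p_j^->0$ and any $\tau'_j>0$,
$$\tau'_j-p_j^-\ln(\tau'_j/\tau_j)\ \ge\ \tau'_j-p_j^-\ln(\tau'_j/p_j^-)\ \ge\ p_j^- .$$
Inequality (2) for $S^-$ now gives
$$\Phi(S^-)\ge G_{S^-}(\tau)+\sum_jp_j^-\ge\Phi(S)+\ln M_{ii}-1.$$
Since $\Phi(S^-)\le\Phi(S)-9$, the claim follows. $\square$

The recipe for $a(x)$, $g(x)$ and $b(x)$ makes sense for any $S$, and it depends only on $S$ and $x$. This will be used in Section 5.

The next lemma turns part (b) into shattering. It compares two volumes in which the factor $\det M$ cancels. This is why document length does not enter the result.

**Lemma 2 (Number of Landmarks).** *A balanced set has $k\le11d$ elements.*

**Proof.** Assume $k>d$, and consider the symmetric convex body
$$Z=\{Aw+\xi:\ w\in[-1,1]^N,\ \xi\in[-1,1]^k\}.$$
It is a sum of segments $[-f,f]$, whose generators $f$ are the non-zero columns $c_j$ and the unit vectors $e_i$. Its volume is $2^k\sum_F|\det F|$, where $F$ ranges over all choices of $k$ generators [27].

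Give $c_j$ the weight $\omega_f=\tau_j$, and give $e_i$ the weight $\omega_f=1$. Then $\sum_fff^T/\omega_f=M^{-1}$. Also $\|M^{1/2}f\|\le\omega_f$, by (3) and $M_{ii}\le1$. Hadamard's inequality gives $|\det F|\,(\det M)^{1/2}\le\prod_{f\in F}\omega_f$. By Cauchy–Binet,

$$\operatorname{vol}Z\ge2^k(\det M)^{1/2}\sum_F\frac{(\det F)^2}{\prod_{f\in F}\omega_f}=2^k(\det M)^{-1/2}.\tag{5}$$

Tile $\mathbb R^k$ with half-open cubes of side 40. The cubes that meet $Z$ lie in $Z+[-40,40]^k$. Let $\Gamma$ be the matrix with columns $c_j/\sqrt{\tau_j}$, $e_i$ and $40e_i$. By (3), each point of $Z+[-40,40]^k$ equals $\Gamma\theta$ for some $\theta$ with $\|\theta\|^2\le\sum_j\tau_j+2k\le3k$. Moreover $\Gamma\Gamma^T=M^{-1}(I+1600M)$, and a $k$-dimensional ball of radius $\sqrt{3k}$ has volume at most $(6\pi e)^{k/2}$. Hadamard's inequality and Lemma 1(b) give $\det(I+1600M)\le(1+1600e^{-8})^k$. So these cubes have total volume at most
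$$\big(6\pi e\,(1+1600e^{-8})\big)^{k/2}(\det M)^{-1/2}\le10^k(\det M)^{-1/2}.$$

Their number is at most $4^{-k}(\det M)^{-1/2}$. By (5), one of them meets $Z$ in volume at least $8^k$. Averaging over translates of the lattice $4\mathbb Z^k$ gives a translate with at least $2^k$ points in this intersection. On these points each coordinate takes at most 10 values.

Suppose these points pair-shatter $L$, and let $\sigma\in\{\pm1\}^L$. Choose one point that has the larger value of the pair where $\sigma_i=1$ and the smaller value where $\sigma_i=-1$. Choose a second point with the opposite values. Half their difference is a point $Aw+\xi$ of $Z$ with $\sigma_i(Aw+\xi)_i\ge2$ on $L$. Then $\sigma_i[w\cdot x_i]\ge1$ on $L$. So these landmarks are 1-shattered, and $|L|\le d$.

Facts 1 and 2 now give $2^k\le(45ek/d)^d$. The inequality $2^u\le45eu$ fails for all $u\ge11$, so $k\le11d$. $\square$

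**Selecting the caps.** Discarding $b(x)$ in (4) would already give a representation, but it would cost a factor of about 700 in redundancy. Two more lemmata reduce this factor to $1+\varepsilon$. The first is a special case of known bounds for symmetric polytopes [5], and has a short direct proof.

**Lemma 3 (Vertices of a Section of the Cube).** *Let $m$ be a positive multiple of 500, and let $V\subseteq\mathbb R^m$ be a subspace of codimension at most $m/500$. Then $V\cap[-1,1]^m$ has more than $e^{m/20}$ vertices.*

**Proof.** For $\sigma\in\{\pm1\}^m$, duality gives
$$\max_{s\in V\cap[-1,1]^m}\sigma\cdot s=\min_{u\in V^\perp}\|\sigma-u\|_1.$$
If this value is below $m/3$, then $\sigma$ differs from a sign pattern of $V^\perp$ in fewer than $m/3$ places. So every $\sigma$ has inner product at least $m/3$ with a vertex or with such a pattern. By Hoeffding's inequality, a fixed vector of $[-1,1]^m$ serves at most a fraction $e^{-m/18}$ of all $\sigma$. By Fact 1 there are at most $(500e)^{m/500}\le e^{0.015m}$ patterns. The number of vertices is thus at least $e^{m/18}-e^{0.015m}>e^{m/20}$. $\square$

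**Lemma 4 (Number of Disjoint Remainders).** *Let $S$ be balanced and $0<\eta\le1$. Suppose that the documents $x$ of a set $U\subseteq X$ have pairwise disjoint word sets $J_x$ with $\sum_{j\in J_x}|b_j(x)|\ge1+\eta$. Then $|U|\le Cd/\eta^2$.*

**Proof.** Suppose $u=|U|\ge C_0d/\eta^2$, where $C_0$ is a sufficiently large absolute constant. By (3) and Lemma 2, $\sum_j\tau_j\le11d$. So the set $U'$ of those $x\in U$ with $\sum_{j\in J_x}\tau_j\le22d/u$ has at least $u/2$ elements.

Let $w_x$ equal $\operatorname{sign}b(x)$ on $J_x$ and zero elsewhere. For $x,x'\in U'$ put
$$H_{xx'}=(g(x)+b(x))\cdot w_{x'}.$$
Disjointness, Cauchy–Schwarz and (4) give
$$\sum_{x'\in U'}(g(x)\cdot w_{x'})^2\le\frac{22dB^2}u\le\frac{\eta^2}4,\qquad\sum_{x'\in U'}|b(x)\cdot w_{x'}|\le B .$$
Hence $H_{xx}\ge1+\eta/2$, and each row of $H$ has Euclidean length at most $2B$.

Let $m=6000d$, which is at most $|U'|$. Restrict $H$ to a uniformly random set of $m$ documents from $U'$, and let $O$ be the off-diagonal part of the restriction. The expected sum of the squared entries of $O$ is at most
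$$\Big(\frac m{|U'|}\Big)^2\,4B^2|U'|\le\frac{8B^2m^2}u\le\frac{d\,\eta^2}{2000}.$$
Fix a set of $m$ documents for which the sum is at most this value. Then at most $d$ squared singular values of $O$ exceed $\eta^2/2000$.

For $s\in\mathbb R^m$ let $w(s)=\sum_xs_xw_x$. Let $V$ consist of all $s$ that satisfy $Aw(s)=0$ and are orthogonal to the right singular vectors of these large singular values. Its codimension is at most $11d+d=m/500$. Every $s\in V\cap[-1,1]^m$ satisfies
$$w(s)\in[-1,1]^N,\qquad w(s)\cdot x=H_{xx}s_x+(Os)_x,\qquad\|Os\|^2\le\frac{\eta^2m}{2000}=3d\eta^2 .$$
In particular, $|(Os)_x|>\eta/2$ holds for at most $12d$ documents.

If $s$ is a vertex, at most $12d$ of its coordinates lie strictly between $-1$ and $1$. So there is a set $L$ of exactly $m-24d$ documents on which
$$s_x\in\{\pm1\}\qquad\text{and}\qquad s_x\,[w(s)\cdot x]\ge1 .$$
For fixed $L$, any set of coordinates shattered by the restrictions $s|_L$ of such vertices is a 1-shattered set of documents. By Fact 1 there are at most $(6000e)^d$ such restrictions.

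A vertex is determined by stating, for each coordinate, whether it equals $+1$, equals $-1$, or lies in between. So the number of vertices is at most
$$\binom m{24d}\,3^{24d}\,(6000e)^d\le(750e)^{24d}(6000e)^d\le e^{200d}.$$
Lemma 3 says that there are more than $e^{300d}$, a contradiction. $\square$

The four lemmata lead to the decomposition theorem.

**Theorem 2 (Structure of a Language).** *Let $X$ be any language, $r>0$, $0<\varepsilon\le1$, and $d=d_r(X)\ge1$. There are non-zero landmarks $x_1,\dots,x_k\in X$ and caps $t_1,\dots,t_N\ge0$ with*
$$k\le11d\qquad\text{and}\qquad\sum_jt_j\le\frac{C\,d\,r}{\varepsilon^2},$$
*such that every $x\in X$ can be written as*

$$x=\sum_{i=1}^ka_ix_i+z+o,\qquad|z_j|\le t_j,\qquad\sum_j\frac{z_j^2}{t_j}\le1500\,r,\qquad\|o\|_1\le\Big(1+\frac\varepsilon2\Big)r.\tag{6}$$

**Proof.** By scaling let $r=1$, and put $\eta=\varepsilon/6$. Take a balanced set $S$ as the landmarks. There are at most $11d$ of them by Lemma 2, and they are non-zero by Lemma 1(b).

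For $U\subseteq X$ let
$$\beta_j(U)=\max_{x\in U}|b_j(x)|,\qquad\Psi(U)=\sum_j\beta_j(U),$$
with $\beta_j(\emptyset)=0$. Start from $U=\emptyset$. Add a document whenever this raises $\Psi$ by more than $1+2\eta$, and remove one whenever this lowers $\Psi$ by less than $1+\eta$. Each move raises $\Psi(U)-(1+1.5\eta)|U|$ by more than $\eta/2$, so the search ends. Write $\beta_j=\beta_j(U)$ for the final set $U$.

For $x\in U$, let $J_x=\{j:|b_j(x)|>\beta_j(U\setminus\{x\})\}$. These sets are disjoint. Since $x$ cannot be removed, $\sum_{j\in J_x}|b_j(x)|\ge1+\eta$. Lemma 4 gives $|U|\le Cd/\eta^2$. Since no document can be added,

$$\sum_j(|b_j(x)|-\beta_j)_+\le1+2\eta\qquad\text{for all }x\in X.\tag{7}$$

Define the caps by $t_j=\beta_j+B^2\tau_j/\eta$. Their sum is at most $B|U|+11B^2d/\eta\le Cd/\varepsilon^2$.

Given $x$, take $a$, $g$ and $b$ from (4). Let $z_j$ be $g_j+b_j$ clipped to $[-t_j,t_j]$, and let $o=g+b-z$. Using (7) and $(|g_j|-c)_+\le g_j^2/c$ for $c>0$,
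$$\|o\|_1\le\sum_j(|b_j|-\beta_j)_++\sum_j\Big(|g_j|-\frac{B^2\tau_j}\eta\Big)_+\le1+3\eta=1+\frac\varepsilon2 .$$
Finally, $|z_j|\le|g_j|+\min(|b_j|,t_j)$, so
$$\sum_j\frac{z_j^2}{t_j}\le2\sum_j\frac{g_j^2}{t_j}+2\|b\|_1\le2\eta+2B\le1500.\qquad\square$$

### 4.3 Step 3: Optimality of the SVM

With the decomposition (6), represent a document by

$$\phi(x)=\left(\Big(\frac{a_i\|x_i\|_1}r\Big)_{i\le k},\ \Big(\frac{z_j}{\sqrt{r\,t_j}}\Big)_{j\le N}\right).\tag{8}$$

Each stage has a counterpart in information retrieval. The coefficients $a_i$ describe the document in a low-dimensional space, as latent semantic indexing does [21]. The remaining term frequencies are capped, which resembles the saturation used in [22]. The capped frequencies are then multiplied by the term weights $(rt_j)^{-1/2}$. None of this involves class labels.

**Theorem 3 (Minimax Optimality of SVMs).** *Let $X$ be any language, $r>0$, $0<\varepsilon\le1$, $n\ge3$, and $d=d_r(X)\ge1$. With the representation (8), every $(1+\varepsilon)r$-redundant task over $X$ satisfies*

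$$\mathcal E(Err^n(h_{vote}))\le\frac C{\varepsilon^4}\,\frac dn,\qquad\mathcal E(Err^n(h_{SVM}))\le\frac C{\varepsilon^4}\,\frac dn\,\ln\Big(e+\frac nd\Big).$$

*If $d\ge2$, then $Opt^n(X,r)\ge\frac1{4e}\min\big(1,\frac d{n+1}\big)$, and therefore*

$$\mathcal E(Err^n(h_{vote}))\ \le\ \frac C{\varepsilon^4}\ Opt^n(X,r).$$

**Proof.** Let $w\in[-1,1]^N$ witness the redundancy of the task, and put
$$v=\left(\Big(\frac{w\cdot x_i}{\|x_i\|_1}\Big)_{i\le k},\ \Big(w_j\sqrt{t_j/r}\Big)_{j\le N}\right).$$
Then $\|v\|^2\le k+\sum_jt_j/r\le Cd/\varepsilon^2$. With probability one,
$$y\,[v\cdot\phi(x)]=\frac{y\,[w\cdot x-w\cdot o]}r\ge(1+\varepsilon)-\Big(1+\frac\varepsilon2\Big)=\frac\varepsilon2 .$$
Theorem 1 applies with $v^*=2v/\varepsilon$, $R^2=1500$ and $D=Cd/\varepsilon^4$. This gives both upper bounds.

The lower bound is the standard argument from shattering [13]. Take $d$ documents that are $r$-shattered, and let $m=\max(n+1,d)$. Give probability $1/m$ to each of the first $d-1$ documents and the rest to the last one. Label the documents by independent fair coins. Every resulting task is $r$-redundant. Each of the first $d-1$ documents is missing from the sample with probability $(1-1/m)^n\ge1/e$, and any learner then errs on it with probability $1/2$. So for some labeling the expected error is at least $(d-1)/(2em)\ge d/(4em)$. $\square$

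For any fixed small target error and fixed $\varepsilon$, the logarithm is a constant. A single SVM then needs $O(d_r(X))$ examples, and no learner can handle all $r$-redundant tasks with a smaller order of examples.

## 5. COMPUTING THE REPRESENTATION FROM A CORPUS

In practice the language is not known, but unlabeled documents are cheap. Let $X'$ be the set of documents in an unlabeled sample of size $m$, drawn from the task independently of the training set. Apply the construction of Theorem 2 to $X'$.

Say that a document *fits* if it has a decomposition (6) with the resulting landmarks and caps. Finding one is a convex feasibility problem. Represent each fitting document by (8), choosing its decomposition by a fixed rule. Documents that do not fit are ignored in training and classified arbitrarily.

**Theorem 4 (Learning without Knowing the Language).** *For every $(1+\varepsilon)r$-redundant task, this procedure satisfies*
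$$\mathcal E(Err^n(h_{vote}))\le\frac C{\varepsilon^4}\ \mathcal E\big(d_r(X')\big)\Big(\frac1n+\frac{\ln2m}m\Big),$$
*where the expectations include the unlabeled sample.*

**Proof.** Redundancy implies $d_r(X')\ge1$. Given $X'$, the proof of Theorem 3 and the last sentence of Theorem 1 bound the expected error on fitting documents by $C\varepsilon^{-4}d_r(X')/n$. It remains to bound the probability that a new document does not fit.

The landmarks and caps are determined by the two sets $S$ and $U$. Their total size $\kappa$ is at most $C\varepsilon^{-2}d_r(X')$. For a fixed value $\kappa\le m/2$, there are at most $(2m)^\kappa$ ways to choose their positions in the unlabeled sample. For each choice, at least $m/2$ other documents are independent of the resulting representation.

Put $\theta_\kappa=2(\kappa+2)\ln(2m)/m$. The chance that all these other documents fit, although the non-fitting documents have probability above $\theta_\kappa$, is at most $e^{-\theta_\kappa m/2}=(2m)^{-\kappa-2}$. A union bound over all choices and all $\kappa\le m/2$ gives at most $1/m$. For $\kappa>m/2$ one has $\theta_\kappa\ge1$.

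All documents of $X'$ fit the representation actually constructed. So a new document fails to fit with probability at most $\mathcal E(\theta_\kappa)+1/m$. $\square$

Thus $m$ of order $n\ln n$ suffices. The bound involves only the capacity of the corpus, which can be much smaller than that of the language.

The construction never computes $d_r$ or searches for shattered sets. Let $l$ be the largest $\ell_1$-length in the corpus. Taking $\tau_j=1/N$ and using Hadamard's inequality shows $\Phi\le1+m\ln(1+Nl^2/r^2)$. The landmark search makes at most twice this number of moves. Since $\Psi\le Bm$, the search for the caps makes $O(m/\varepsilon)$ moves. The whole method therefore consists of polynomially many convex programs.

## 6. SENSITIVITY ANALYSIS: WHAT MAKES THE SVM OPTIMAL

The following cases relate the result to the model of [15] and show which parts of it matter.

**TCat-Concepts.** In a TCat-concept, each positive document has $p_i$ occurrences from the $i$-th word set and each negative document has $n_i$. Suppose both classes have length $l$. Put $s_i=\operatorname{sign}(p_i-n_i)$ and $\mu=\sum_is_i(p_i+n_i)/(2l)$. The weight $(s_i-\mu)/2$ on the $i$-th set lies in $[-1,1]$ and gives the two classes the scores $\pm\frac14\sum_i|p_i-n_i|$. So these concepts are redundant. For example, the model of the WebKB category "course" in [15] is 35-redundant.

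**Zipf's Law.** Take $l$ word sets of sizes $2,4,\dots,2^l$, and let $X$ contain all documents with one word from each set. Under the uniform distribution, word frequencies follow Zipf's law up to a constant factor. For integers $1\le r\le l$,
$$2^{l-r+1}\le d_r(X)<2^{l-r+2}.$$
For the lower bound, take $2^{l-r+1}$ documents that share no word in the $r$ largest sets. For the upper bound, any $2^{l-r+2}$ documents have a non-trivial combination $\sum_i a_ix_i$ that vanishes on the $l-r+1$ smallest sets. Its $\ell_1$-length is at most $(r-1)\|a\|_1$, whereas shattering would make it at least $r\|a\|_1$.

So the capacity is of order $N^{1-r/l}$, and each further redundant word halves it. A comparison that lost a factor of two in $r$ could lose a power of the vocabulary size. This is why the factor $1+\varepsilon$ matters.

**Raw Word Counts.** Without preprocessing, the SVM can be worse than optimal by an unbounded factor. Let $h$ be even. Every document contains, once each, $h$ common words and $h$ words specific to its class. It also contains one rare word repeated $h/2$ times, drawn uniformly from a very large pool. This task is $h$-redundant. Two documents of one class have $\ell_1$-distance at most $h$, so $d_{2h/3}(X)=2$. Theorem 3 gives error $O(1/n)$, uniformly in $h$.

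Now train the SVM on raw counts, with $n_+,n_-\ge1$ examples of the two classes and with distinct rare words. Put
$$\lambda_\pm=\frac h{4n_\pm},\qquad\Delta=(2+\lambda_+)(2+\lambda_-)-1 .$$
The positive multipliers $(3+\lambda_\mp)/(\Delta hn_\pm)$ on the examples of class $\pm$ make all constraints tight, so they give the SVM solution. A positive document with a new rare word then scores $(3+2\lambda_--\lambda_+)/\Delta$. This is negative if $n\ge h$ and $n_+<h/20$. The score is also negative if $n_+=0$.

If the positive class has probability $h/(40n)$, then $n_+<h/20$ with probability at least $1/2$. For a large enough pool, the expected error is therefore at least $h/(100n)$.

**Margin Alone.** The normalized inverse margin $R^2/\delta^2$ of [15] cannot describe the optimal rate under any representation. Take two words and $X=\{(i,l-i):i=0,\dots,l\}$, so that $d_r(X)\le2$ for all $r$. For half-integers $0<\theta<l$, the weights $(1-\theta/l,-\theta/l)$ show that each concept $\operatorname{sign}(i-\theta)$ is $\frac12$-redundant. Binary search forces any online learner to make $\lfloor\log_2l\rfloor$ mistakes on one of these concepts. By the perceptron mistake bound, every feature map therefore has $R^2/\delta^2\ge\lfloor\log_2l\rfloor$ for one of them. This is why Theorem 1 leaves the landmark features unbounded.

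**Many Relevant Words.** Definition 1 bounds each weight separately. If the sum of the absolute weights is bounded instead, as suits concepts with few relevant features, the analogue of Theorem 3 is false. Already for concepts given by one of $N$ binary features, kernel methods need a number of examples polynomial in $N$, while $O(\log N)$ examples suffice for other learners [17].

## 7. LIMITATIONS OF THE MODEL AND OPEN QUESTIONS

First, Theorem 3 compares the SVM at redundancy $(1+\varepsilon)r$ with the best learner at redundancy $r$. The capacity can drop sharply between these two values. Whether some representation achieves the comparison with $\varepsilon=0$ is open. So is the question of whether a single SVM needs the logarithm.

Second, optimality is minimax over all redundant tasks on a given language. A learner with further knowledge about the category, for instance that it is a TCat-concept with known parameters, may do better.

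Third, the tasks are free of noise. Theorem 2 does not involve labels and is unaffected by noise, but no optimality is claimed for the soft-margin SVM.

Finally, the constants are very large and have not been optimized, and $r$ is an input to the construction. The results concern rates. The representation has not been tested on real collections.

## 8. RELATED WORK

The error bound of [15] is one of many in terms of $R^2/\delta^2$. Grønlund, Kamma and Larsen [11] give nearly matching upper and lower bounds of this type, and Hanneke and Kontorovich [12] prove a sharp high-probability bound for the hard-margin SVM. This tightness refers to the worst data with a given radius and margin. Section 6 shows that on a particular language both the bound and the unprocessed SVM can be far from optimal.

It is known that the fat-shattering dimension determines the minimax rate of margin classes [2, 3]. The learners behind this result are based on one-inclusion graphs [13] and provide no feature map. Its relation to the geometry of normed spaces is studied in [20]. In general, small capacity does not imply that a good linear embedding exists [3, 6, 17]. What is new in Theorem 3 is that for redundant concepts such an embedding exists on every domain, with only a constant-factor loss.

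The closest work in its aim is that of Sabato, Srebro and Tishby [25]. Their margin-adapted dimension also separates a few unbounded directions from a bounded remainder. It characterizes the sample complexity of margin-error minimization for the Euclidean margin, with matching lower bounds for sub-Gaussian distributions with independent coordinates. Diagonal rescaling is also the basis of AdaGrad [8]. Levy and Duchi [18] prove such methods minimax optimal for convex optimization over quadratically convex sets, with gradients ranging over suitable norm balls. The present result needs neither independence nor any symmetry or convexity of the document set.

Theorem 2 is a finite analogue of the dichotomies of Kadec and Pełczyński [16] and Rosenthal [23]. In these, a subspace of $L_1$ either contains nearly disjoint functions or is uniformly integrable and can be improved by a change of density. Quantitative forms for operators appear in [10]. Theorem 2 concerns arbitrary sets, uses the capacity at a single scale, is linear in that capacity, and needs no bound on the lengths of the vectors. To the best of the author's knowledge, no earlier result has this form.

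Several tools in its proof are adapted from earlier work. The weights in (3) are a regularized form of Lewis weights [19]. Inequality (5) is a variant of Ball's volume bound for zonotopes [4]. The passage from volume to shattered coordinates follows the line of Elton [9] and of Rudelson and Vershynin [24].

## 9. SUMMARY AND CONCLUSIONS

This paper shows that redundancy is enough to make SVMs essentially optimal for linear text classification. Every language of capacity $d$ can be described by $O(d)$ landmark documents and one cap per word, up to a remainder too short to change the class of a document. In the resulting representation, a vote of three SVMs has expected error $O(d/n)$ on all tasks of slightly higher redundancy. No learner can guarantee a smaller order at the original redundancy.

The result also gives a reason for familiar preprocessing. A low-dimensional projection, capped term frequencies, and term weights can all be chosen without labels. Together they capture, up to a constant factor and a small loss of redundancy, everything that knowledge of the language can contribute to worst-case learning.
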